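\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\SAT}{\mathsf{SAT}}

\title{Dimension-Free Quantum de Finetti Theorems\\ for Interactive Tests, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

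\begin{document}
\maketitle

\begin{abstract}
We prove two quantum de Finetti theorems for tests in which the parties interact. All systems are finite-dimensional, but neither bound depends on the dimension of the tested state.

The first gives every $k$-extendible state a separable approximation that two parties, exchanging $c$ bits and $q$ qubits on a fixed schedule, can distinguish from it only with advantage $O(\sqrt{2^{c+2q}/k})$. This holds even if they share arbitrary auxiliary entanglement, and it is optimal up to a constant factor whenever $2\le 2^{c+2q}\le k$. The second concerns multipartite states that extend to $k$ exchangeable copies of every party. If a test compresses the parties locally to $w$ qubits in total and then performs an LOCC or PPT measurement, the error is $O(\sqrt{w/k})$, whatever the number of parties. We give three applications.
\begin{itemize}
\item Consider a one-round two-player game with arbitrarily long \emph{quantum} questions, in which one answer is $c$ bits long. Replacing one player by a random member of a team of $O(2^c/\eps^2)$ reduces the advantage of entanglement to $\eps$.
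\item Any number of unentangled proofs of total length $w$, checked by an LOCC or PPT measurement, can be replaced by one proof of length $O(w^2/\eps^2)$ at a cost of $\eps$ in soundness. Hence the Chen--Drucker protocol for 3-$\SAT$ is optimal among such protocols up to polylogarithmic factors, unless 3-$\SAT$ has a subexponential-time quantum algorithm.
\item For such a measurement on $l$ systems of dimension $n$, the best product state value is approximated to within $\eps$ by $O(l^2\log(n)/\eps^2)$ levels of the Sum-of-Squares hierarchy.
\end{itemize}
The last two answer questions of Brand\~ao and Harrow. The proofs build on the forging channel of Jeronimo, Wu and Xu. The main new ingredient is a second-moment estimate for this channel in the Haagerup tensor norm.
\end{abstract}

\section{Background}

A bipartite state is $k$-extendible if one of its halves can be shared symmetrically among $k$ holders. Quantum de Finetti theorems say that such a state is nearly separable once $k$ is large. How large depends on the tests one wants to fool. Against all measurements $k$ must be polynomial in the local dimension \cite{CKMR,JWXa}. Against one-way LOCC measurements a logarithm suffices \cite{BCY,BH,LS}. Jeronimo, Wu and Xu \cite{JWXb} recently extended the logarithmic bound to all LOCC and PPT measurements. Bakshi and Rozos \cite{BR} independently obtained a polylogarithmic bound for LOCC.

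Brand\~ao and Harrow \cite{BH} found that the error can be governed by what a test \emph{extracts} from the state, and not by the size of the state. This is the form needed for non-local games, where the players choose the dimension. Their theorem requires the two testers to choose their measurements independently, and their Conjecture~5 asks for the same bound when the choices are correlated. But correlated choices are the weakest form of cooperation. Testers may also talk to each other and share entanglement of their own. The latter happens whenever a referee sends quantum questions. With enough of both resources the testers can perform any measurement, so the question is how much they need before monogamy stops constraining them.

A second issue in \cite{BH} is the number of parties. Chen and Drucker \cite{CD} showed that unentangled proofs of total length $\sqrt n\polylog(n)$ suffice for 3-$\SAT$ with $n$ variables and $O(n)$ clauses, with a verifier who measures each proof separately. Under a complexity assumption, Brand\~ao and Harrow showed that this is essentially optimal when the proofs are promised to be identical, and they asked whether the promise can be dropped. The multipartite bounds of \cite{BH,JWXb,BR} all lose a power of the number of proofs when the proofs differ. In the Chen--Drucker regime that loss is polynomial in $n$.

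\section{Results}

We settle both quantitative questions. Detecting the entanglement of a $k$-extendible state with constant advantage takes $\log_2k-O(1)$ bits of communication, a qubit counting as two bits. This holds in every dimension, for any number of rounds, and with any shared entanglement. For some states, $\log_2 k+O(1)$ bits suffice. For LOCC tests on many parties, a number of copies proportional to the \emph{total} number of qubits tested is enough.

\medskip
\noindent\textbf{Non-local Games:} A referee can nearly remove the advantage of entanglement by sending each question to a random member of a team. The required size of the team depends only on the length of the answers, even if the questions are quantum (Section~\ref{sec:games}).

\medskip
\noindent\textbf{Multiple Unentangled Proofs:} For LOCC and PPT verifiers with a constant gap, unentanglement shortens proofs at most quadratically, for any number of provers (Section~\ref{sec:qma}).

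\medskip
\noindent\textbf{Optimization and Separability Testing:} For these measurements and at constant accuracy, optimizing over product states and testing separability take time $N^{O(\log N)}$, where $N$ is the total dimension (Section~\ref{sec:sos}).

\medskip
\noindent\textbf{Notation:} All Hilbert spaces are finite-dimensional, and $|A|$ is the dimension of $A$. Superscripts denote marginals, and entropies are in nats. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms.

A state $\rho^{AB}$ is \emph{$k$-extendible} if it is a marginal of a state on $A\ot B^{\ot k}$ that is invariant under permutations of the copies of $B$. A state $\rho^{B_1\cdots B_l}$ is \emph{$k$-extendible in every party} if it is a marginal of a state on $\bigotimes_iB_i^{\ot k}$ that is invariant under permuting the copies of each $B_i$ separately.

We identify a measurement $\cM$ with the linear map that sends a state to its outcome distribution. It is \emph{PPT} if every effect stays positive when any subset of the parties is transposed. Bell, LOCC and separable measurements are PPT.

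In a \emph{protocol}, Alice holds $A$ and Bob holds $B$. They may share randomness and apply arbitrary local operations. They exchange bits or qubits on a schedule fixed in advance, and then a designated party accepts or rejects. In an \emph{assisted} protocol they also start with an arbitrary shared state, independent of the input. The \emph{acceptance operator} is the effect $M$ on $AB$ that corresponds to accepting.

The \emph{Haagerup norm} \cite{Pau} of an operator on $AB$ is
\begin{equation}
\|M\|_h=\inf\Big\{\Big\|\sum_sX_sX_s^*\Big\|^{1/2}\Big\|\sum_sY_s^*Y_s\Big\|^{1/2}\;:\;M=\sum_sX_s\ot Y_s\Big\}.
\end{equation}
It is a norm, and $\|M\|\le\|M\|_h$.

\subsection{Quantum de Finetti Theorems for Interactive Tests}

Our main result is part 1 of the following theorem.

\begin{thm}\label{thm:bi}
For every $k$-extendible state $\rho^{AB}$ there is a separable state $\sigma^{AB}$ with all of the following properties.
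\begin{enumerate}
\item Every Hermitian operator $M$ on $AB$ satisfies
\begin{equation}\label{eq:main}
|\tr M(\rho-\sigma)|\le\frac{55\,\|M\|_h}{\sqrt k}.
\end{equation}
If $M$ is the acceptance operator of an assisted protocol that communicates $c$ bits and $q$ qubits in total, then
\begin{equation}\label{eq:assisted}
|\tr M(\rho-\sigma)|\le28\sqrt{\frac{2^{c+2q}}{k}}.
\end{equation}
\item Let $M$ be the acceptance operator of an unassisted protocol with classical messages, in which Alice sends $a$ bits, Bob sends $b$ bits, and Bob decides. Then
\begin{equation}
|\tr M(\rho-\sigma)|\le12\sqrt{\frac{a\,2^b}{k}}.
\end{equation}
\item For every channel $\cE$ from $A$ to a system $\tilde A$, and every PPT measurement $\cM$ on $\tilde AB$,
\begin{equation}
\|\cM(\cE\ot\id)(\rho-\sigma)\|_1\le14\sqrt{\frac{\ln|\tilde A|}{k}}.
\end{equation}
\end{enumerate}
\end{thm}

Part 3 contains Conjecture 5 of \cite{BH}, with $14$ in place of the conjectured constant $\sqrt2$. It needs only the argument of \cite{JWXb}, together with the observation that the channel used there does not depend on $A$. We record it for comparison and do not count it as a main contribution.

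The second theorem treats any number of parties.

\begin{thm}\label{thm:multi}
Let $\rho^{B_1\cdots B_l}$ be $k$-extendible in every party. There is a fully separable state $\sigma$ such that, for all channels $\cE_i:B_i\to\tilde B_i$ and every PPT measurement $\cM$ on $\tilde B_1\cdots\tilde B_l$,
\begin{equation}
\|\cM(\cE_1\ot\cdots\ot\cE_l)(\rho-\sigma)\|_1\le41\sqrt{\frac{\sum_{i}\ln|\tilde B_i|}{k}}.
\end{equation}
\end{thm}

Say that a test \emph{detects $\rho$ with advantage $\delta$} if it accepts $\rho$ with probability at least $\delta$ higher than it accepts any separable state.

\begin{prop}\label{prop:lower}\mbox{}
\begin{enumerate}
\item For all $k,c,q$ with $c+2q\ge1$, some assisted protocol with $c$ bits and $q$ qubits detects a $k$-extendible state with advantage $\frac18\min\{1,\sqrt{2^{c+2q}/k}\}$.
\item For all $k,a,b$ with $a\ge1$, some protocol as in part 2 of Theorem~\ref{thm:bi} detects a $k$-extendible state with advantage $\frac15\min\{1,\sqrt{a2^b/k}\}$.
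\item For every $k$ there is a bipartite state, $k$-extendible in both parties, with the following property. For every separable state, some pair of local measurements with $k2^k$ outcomes each gives outcome distributions on the two states at $\ell_1$ distance at least $9/10$.
\item Let $d\ge2$ be a power of two. Two parties who share entanglement can make local measurements with $d^2$ outcomes each, from which a referee detects a $(d-1)$-extendible state with advantage $1/2$.
\end{enumerate}
\end{prop}

Thus parts 1 and 2 of Theorem~\ref{thm:bi} are optimal up to constant factors, and so is the number of copies in Theorem~\ref{thm:multi} at constant error. The last item shows that the logarithmic bounds fail for assisted tests.

\medskip
\noindent\textbf{Proof idea:} Following \cite{JWXb}, we use a few copies of $B$ to ``forge'' many new ones, doubling the length of the extension again and again. The limit is separable, so the task is to bound the cost of one doubling. Forging replaces an observable $Y$ on a fresh copy by a prediction of $Y$ made from $j$ old copies. We compare this prediction with the average of $Y$ over the old copies. Symmetry makes the two agree to within $O(j^{-1/2})$ in two different $L^2$ senses, one with the state acting on the left and one with it acting on the right. For a Hermitian test the two error terms are complex conjugates, so we need to bound only one. That term is controlled by the Haagerup norm, which shared entanglement cannot increase.

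For Theorem~\ref{thm:multi} we forge all the parties jointly. The new copies come from just three sources, so a hybrid argument needs three steps however large $l$ is.

\medskip
\noindent\textbf{Relation to previous work:} The forging channel, its relative entropy bound, and the doubling scheme with three groups are due to Jeronimo, Wu and Xu \cite{JWXb}. They also treat two separately exchangeable families of systems. Theorem~\ref{thm:multi} and part 2 of Theorem~\ref{thm:bi} are new uses of their entropy bound. Part 1 does not use that bound and rests on Lemma~\ref{lem:key} below. Without shared entanglement, a dimension-free bound for short protocols can also be extracted from the argmax method of \cite{JWXa}.

Lemma~\ref{lem:key} is similar in spirit to the second-moment analysis of the pretty good measurement \cite{BK}. The Haagerup norm was applied to quantum games in \cite{CJPP,RV}, and Lemma~\ref{lem:protocol} is an operator version of the factorization norm bound of Linial and Shraibman \cite{LiSh}. The examples in Proposition~\ref{prop:lower} use the antisymmetric state \cite{CKMR} and steering with anticommuting observables \cite{MRYHH}.

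\subsection{Non-Local Games with Quantum Questions}\label{sec:games}

Let $\omega_u(G)$ be the value of a game $G$ for unentangled players, and let $\omega_e(G)$ be the supremum over finite-dimensional entangled strategies. To \emph{replace a player by a team of $k$} means that the referee picks one of $k$ players uniformly at random and interacts only with that one. Extra players have long been used to limit entanglement \cite{TDS,KKMTV}, and this construction is the one used in \cite{BH}. It does not require copying a question, so it makes sense when the questions are quantum systems, entangled with each other and with the referee.

\begin{cor}\label{cor:games}\mbox{}
\begin{enumerate}
\item Let $G$ be a one-round two-player game with quantum questions, in which one of the two answers consists of $c$ bits and $q$ qubits. Obtain $\overline G$ by replacing the second player by a team of $k$. Then
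\[
\omega_u(G)\le\omega_e(\overline G)\le\omega_u(G)+28\sqrt{2^{c+2q}/k}.
\]
\item Suppose instead that $G$ has any number of rounds, on a fixed schedule, and that the two players send $n$ qubits in total. Then the same holds with error $55\cdot4^n/\sqrt k$.
\item Let $G$ be a one-round $l$-player game with classical questions from any distribution and with answer alphabets $\mathcal A_1,\dots,\mathcal A_l$. If every player is replaced by a team of $k$, the same holds with error $21\sqrt{\sum_i\ln|\mathcal A_i|/k}$.
\end{enumerate}
\end{cor}

Extendible states can activate each other's non-locality \cite{NV}. Theorem~\ref{thm:bi} limits this effect, because any fixed state $\chi$ can serve as the auxiliary state of a protocol. In a game as in part 1, adding a $k$-extendible state to $\chi$ raises the attainable value by at most $28\sqrt{2^{c+2q}/k}$.

\subsection{Optimality of the Chen--Drucker Protocol for Distinct Proofs}\label{sec:qma}

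\begin{cor}\label{cor:qma}
Consider a polynomial-time quantum verifier who receives any number of unentangled proofs, of total length $w$ qubits. Suppose that its two-outcome measurement is PPT with respect to the proofs.
\begin{enumerate}
\item For $0<\eps<1$, the verifier can be simulated with a single proof of $O(w^2/\eps^2)$ qubits. Completeness is preserved, and the soundness error grows by at most $\eps$.
\item There is no such verifier for 3-$\SAT$ with $n$ variables and $O(n)$ clauses that has a constant gap and $w=o(\sqrt n)$, unless this problem has a bounded-error quantum algorithm running in time $2^{o(n)}$.
\end{enumerate}
\end{cor}

For $l$ proofs of equal length, \cite{BH} obtained length $O(l^2w^2/\eps^2)$ for Bell verifiers. Applying Theorem 1.3 of \cite{JWXb} to blocks of $l$ proofs gives the same length for PPT verifiers, and \cite{BR} obtained $O(lw^3/\eps^4)$ for LOCC. When each proof has logarithmic length, these bounds exclude only $w$ up to about $n^{1/4}$. Corollary~\ref{cor:qma} raises this to $n^{1/2}$. In particular it answers the question about $\mathsf{BellQMA}$ in Section 2.3 of \cite{BH}.

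\subsection{Polynomial Optimization and Separability Testing}\label{sec:sos}

Let $h_{\Sep}(M)$ be the maximum of $\tr M\sigma$ over fully separable states $\sigma$.

\begin{cor}\label{cor:sos}
Let $N=|B_1|\cdots|B_l|$ and $0<\eps<1$. Running times below omit polynomial factors in the bit length of the input.
\begin{enumerate}
\item If $\{M,I-M\}$ is PPT, then $h_{\Sep}(M)$ can be computed to within $\eps$ in time $\exp(O(\ln^2(N)/\eps^2))$. If every $|B_i|=n$, then $O(l^2\ln(n)/\eps^2)$ levels of the Sum-of-Squares hierarchy achieve this accuracy.
\item In the same time one can distinguish fully separable states from states at distance at least $\eps$ from all of them in the norm $\sup_{\cM}\|\cM(\cdot)\|_1$. Here $\cM$ may range over LOCC or over PPT measurements.
\end{enumerate}
\end{cor}

Section 2.4 of \cite{BH} proves a bound of $O(l^4\ln(n)/\eps^2)$ levels for a class of one-way LOCC measurements, and asks whether $l^4$ can be lowered to $l^2$.

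\section{The Doubling Construction}\label{sec:double}

Both theorems use the same construction. For $\varphi>0$ let
\[
\cT_\varphi(Z)=\int_0^\infty(\varphi+s)^{-1}Z(\varphi+s)^{-1}\,ds.
\]
In an eigenbasis of $\varphi$, with eigenvalues $\lambda_u$,
\begin{equation}\label{eq:logmean}
\cT_\varphi(Z)_{uv}=\frac{Z_{uv}}{\ell_{uv}},\qquad \ell_{uv}=\frac{\lambda_u-\lambda_v}{\ln\lambda_u-\ln\lambda_v},
\end{equation}
where $\ell_{uv}=\lambda_u$ if $\lambda_u=\lambda_v$. The logarithmic mean $\ell_{uv}$ lies between $\lambda_u$ and $\lambda_v$ and is at least $\sqrt{\lambda_u\lambda_v}$. The \emph{forging map} of a state $\xi^{SC}$ with $\xi^C>0$ is the map from $C$ to $S$ given by
\begin{equation}\label{eq:forge}
F(Z)=\tr_C\big[\xi^{SC}\,(I\ot\cT_{\xi^C}(Z))\big].
\end{equation}
It sends $\xi^C$ to $\xi^S$. Discarding part of its output gives the forging map of the corresponding marginal. We use the following result, in which we have moved the transpose from the measurement to the state.

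\begin{lem}[{\cite[Proposition 3.3, Lemmas 4.1 and 6.2]{JWXb}}]\label{lem:JWX}
Let $\xi^{RSC}$ be a state with $\xi^C>0$, and let $F$ be the forging map of $\xi^{SC}$. Then $Z\mapsto F(Z)^T$ is a channel. Every measurement $\cM$ that is PPT across $R:S$ satisfies
\[
D\big(\cM(\xi^{RS})\,\big\|\,\cM((\id\ot F)(\xi^{RC}))\big)\le I(R:S|C)_\xi ,
\]
where $D$ is the relative entropy.
\end{lem}

Call $\bB=B_1\cdots B_l$ a \emph{block}, and write $B_S=\bigotimes_{i\in S}B_i$ for $S\subseteq[l]$. A state on $A\bB^n$ is \emph{symmetric} if it is invariant under permuting the $n$ copies of each $B_i$ separately. For Theorem~\ref{thm:bi} we take $l=1$, and for Theorem~\ref{thm:multi} we take $A$ to be trivial. We write $\Gamma_S$ for transposition on $B_S$, and $\Gamma=\Gamma_{[l]}$.

\medskip
\noindent\textit{One doubling.} Let $m\ge2$, and let $\omega$ be a symmetric state on $A\bB^{3m}$ whose marginal on $\bB^{3m}$ is positive definite. Divide the blocks into three groups of $m$. Independently in each group, do the following.
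\begin{enumerate}
\item Choose $j\in\{1,\dots,m-1\}$ uniformly and keep only the first $j$ blocks. Call them $C$.
\item Apply to $C$ the forging map of the marginal of $\omega$ on $C$ and $2m$ further blocks, and transpose the output.
\end{enumerate}
Finally, permute the $6m$ output copies of each $B_i$ uniformly at random, independently for different $i$.

By Lemma~\ref{lem:JWX}, the result is a symmetric state $\omega'$ on $A\bB^{6m}$. Its marginal on $\bB^{6m}$ is again positive definite. Indeed, the input marginal dominates a positive multiple of the product of the three group marginals, and steps 1 and 2 send that product to $((\omega^{\bB^{2m}})^T)^{\ot3}>0$.

We now compute the marginal of $\omega'$ on $A$ and one block. Each system in that block comes from an independent, uniformly random group. This gives a random partition $[l]=S_1\cup S_2\cup S_3$, whose parts may be empty. Let $F_j^S$ be the forging map from $j$ blocks to the systems $B_S$ of one further block, and regard $F^S=\E_jF^S_j$ as a map on a whole group. By symmetry it does not matter which of the $2m$ forged copies of each $B_i$ is selected. Hence
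\begin{equation}\label{eq:tilde}
\Gamma(\omega'^{A\bB})=\tilde\omega:=\E_{S_1,S_2,S_3}\big(\id^A\ot F^{S_1}\ot F^{S_2}\ot F^{S_3}\big)(\omega).
\end{equation}
For $l=1$ this reads $\tilde\omega=\E_j\tilde\omega_j$, where $\tilde\omega_j=(\id\ot F_j^{\{1\}})(\omega^{AC})$.

\medskip
\noindent\textit{Iteration.} For $k<20$ both theorems hold trivially with $\sigma$ the product of the marginals, so let $k\ge20$. We may assume that the given extension is positive definite. Otherwise, mix it with a little of the maximally mixed state and take a limit point of the resulting states $\sigma$.

Put $m_0=\lfloor k/3\rfloor$ and $m_t=2^tm_0$. Let $\rho_0$ be the marginal of the extension on $A\bB^{3m_0}$, and let $\rho_{t+1}$ be the doubling of $\rho_t$. Since $m_t-1\ge2^t(m_0-1)\ge2^tk/4$,
\begin{equation}\label{eq:geom}
\sum_{t\ge0}\frac1{\sqrt{m_t-1}}\le\frac{2(2+\sqrt2)}{\sqrt k}<\frac{6.83}{\sqrt k}.
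\end{equation}
Define $\tau_t=\Gamma^t(\rho_t^{A\bB})$. Then $\tau_0=\rho$, and by \eqref{eq:tilde}
\begin{equation}\label{eq:telescope}
\tau_{t+1}-\tau_t=\Gamma^t\big(\tilde\rho_t-\rho_t^{A\bB}\big).
\end{equation}
Let $\sigma$ be a limit point of the states $\tau_{2t}$. It has symmetric extensions of every length, so it is separable, and fully separable in the multipartite case \cite{DPS04,DPS05}. No test was used to define $\sigma$.

By \eqref{eq:geom} and \eqref{eq:telescope} we have shown the following.

\begin{lem}\label{lem:reduce}
Let $p$ be a seminorm on Hermitian operators on $A\bB$. Suppose that every doubling satisfies
\[
p(\tilde\omega-\omega^{A\bB})\le\frac K{\sqrt{m-1}}\qquad\text{and}\qquad p\big(\Gamma(\tilde\omega-\omega^{A\bB})\big)\le\frac K{\sqrt{m-1}}.
\]
Then $p(\rho-\sigma)\le6.83\,K/\sqrt k$ for $k\geq 20$.
\end{lem}

\section{Proof of Theorem~\ref{thm:bi}}

We begin with an elementary contraction property of the partial trace.

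\begin{lem}\label{lem:contract}
If $\xi^{CD}$ is a state with $\xi^C>0$, then every operator $Z$ on $CD$ satisfies
\[
\big\|\tr_D(Z\xi^{CD})\,(\xi^C)^{-1/2}\big\|_2\le\big\|Z(\xi^{CD})^{1/2}\big\|_2 .
\]
\end{lem}

\begin{proof}
Let $W$ be an operator on $C$, and put $W'=W(\xi^C)^{-1/2}\ot I$. The Hilbert--Schmidt inner product of $W$ with the operator on the left is $\tr(W'^*Z\xi^{CD})$. Since $\|W'(\xi^{CD})^{1/2}\|_2=\|W\|_2$, the claim follows from Cauchy--Schwarz.
\end{proof}

The next lemma is the key estimate. It concerns one doubling with $l=1$.

\begin{lem}\label{lem:key}
Let $M=\sum_sX_s\ot Y_s$ be Hermitian. For $1\le j\le m-1$,
\[
|\tr M(\tilde\omega_j-\omega^{AB})|\le\frac4{\sqrt j}\,\min\Big\{\Big\|\sum_sX_sX_s^*\Big\|,\Big\|\sum_sX_s^*X_s\Big\|\Big\}^{1/2}\Big\|\sum_sY_s^*Y_s\Big\|^{1/2}.
\]
\end{lem}

\begin{proof}
Let $C$ consist of the first $j$ copies of $B$, let $C'$ consist of the next $j$, and put $\varphi=\omega^C$. For operators $X$ on $A$ and $Y$ on $B$ define
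\[
\varphi_X=\tr_A(X\omega^{AC}),\qquad\varphi_Y=\tr_B(Y\omega^{BC}),
\]
where $B$ is a copy outside $C$. Let $\overline Y$ and $\overline Y'$ be the averages of $Y$ over the systems in $C$ and in $C'$. By \eqref{eq:forge} and the self-adjointness of $\cT_\varphi$, we have $\tr[(X\ot Y)\tilde\omega_j]=\tr[\varphi_X\cT_\varphi(\varphi_Y)]$. By symmetry, $\tr[(X\ot Y)\omega^{AB}]=\tr[\varphi_X\overline Y]$. Therefore
\begin{equation}\label{eq:diff}
\tr[(X\ot Y)(\tilde\omega_j-\omega^{AB})]=\tr\big[\varphi_X(\cT_\varphi(\varphi_Y)-\overline Y)\big].
\end{equation}

We first show that $U=\varphi_Y-\overline Y\varphi$ is small. By symmetry, $U=\tr_{C'}[(\overline Y'-\overline Y)\omega^{CC'}]$. Let $Y^{(i)}$ denote $Y$ acting on the $i$-th system of $CC'$. The $2j$ vectors $Y^{(i)}(\omega^{CC'})^{1/2}$ all have squared norm $y=\tr(\omega^BY^*Y)$. Any two of them have the same inner product $z$, which is real and satisfies $|z|\le y$. Lemma~\ref{lem:contract} now gives
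\begin{equation}\label{eq:U}
\|U\varphi^{-1/2}\|_2^2\le\big\|(\overline Y'-\overline Y)(\omega^{CC'})^{1/2}\big\|_2^2=\frac{2(y-z)}{j}\le\frac4j\tr(\omega^BY^*Y).
\end{equation}
The same lemma, applied to $X$ and to $X^*$, gives
\begin{equation}\label{eq:X}
\|\varphi_X\varphi^{-1/2}\|_2^2\le\tr(\omega^AX^*X),\qquad\|\varphi^{-1/2}\varphi_X\|_2^2\le\tr(\omega^AXX^*).
\end{equation}

Next we split \eqref{eq:diff} into two terms. Work in an eigenbasis of $\varphi$, and write
\[
\ell_{uv}=\theta_{uv}\lambda_v+\theta_{vu}\lambda_u,\qquad\theta_{uv}+\theta_{vu}=1,\qquad0\le\theta_{uv}\le1,
\]
with $\theta_{uv}=1/2$ when $\lambda_u=\lambda_v$. Put $V=\varphi_Y-\varphi\overline Y$. Then $U_{uv}=(\varphi_Y)_{uv}-\lambda_v\overline Y_{uv}$ and $V_{uv}=(\varphi_Y)_{uv}-\lambda_u\overline Y_{uv}$. By \eqref{eq:logmean},
\[
\big(\cT_\varphi(\varphi_Y)-\overline Y\big)_{uv}=\frac{\theta_{uv}U_{uv}+\theta_{vu}V_{uv}}{\ell_{uv}}.
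\]
Define a linear functional $\delta$ on operators on $AB$ by
\[
\delta(X\ot Y)=\sum_{u,v}(\varphi_X)_{vu}\,\frac{\theta_{uv}}{\ell_{uv}}\,U_{uv}.
\]
Replacing $X,Y$ by $X^*,Y^*$ replaces $\varphi_X$ by $\varphi_X^*$ and $U$ by $V^*$. So the part of \eqref{eq:diff} that contains $V$ is the complex conjugate of $\delta(X^*\ot Y^*)$. Summing over $s$ and using $M=M^*$, we get
\begin{equation}\label{eq:re}
\tr M(\tilde\omega_j-\omega^{AB})=2\operatorname{Re}\delta(M).
\end{equation}

It remains to bound $\delta$. Since $\ell_{uv}\ge\theta_{uv}\lambda_v$ and $\ell_{uv}\ge\sqrt{\lambda_u\lambda_v}$,
\[
\frac{\theta_{uv}}{\ell_{uv}}\le\min\Big\{\frac1{\sqrt{\lambda_v}},\frac1{\sqrt{\lambda_u}}\Big\}\cdot\frac1{\sqrt{\lambda_v}}.
\]
Cauchy--Schwarz, \eqref{eq:U} and \eqref{eq:X} then give
\begin{align*}
|\delta(X\ot Y)|&\le\min\big\{\|\varphi^{-1/2}\varphi_X\|_2,\|\varphi_X\varphi^{-1/2}\|_2\big\}\,\|U\varphi^{-1/2}\|_2\\
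&\le\frac2{\sqrt j}\min\big\{\tr(\omega^AXX^*),\tr(\omega^AX^*X)\big\}^{1/2}\big(\tr\omega^BY^*Y\big)^{1/2}.
\end{align*}
Sum over $s$, apply Cauchy--Schwarz once more, and use \eqref{eq:re}.
\end{proof}

The last lemma connects the Haagerup norm with communication.

\begin{lem}\label{lem:protocol}
Let $\phi^{A'B'}$ be a state and let $K$ be an operator on $AA':BB'$. Then $\|\tr_{A'B'}(K\phi)\|_h\le\|K\|_h$. Moreover, the acceptance operator of an assisted protocol with $c$ bits and $q$ qubits satisfies $\|2M-I\|_h\le2^{q+c/2}$.
\end{lem}

\begin{proof}
By convexity we may take $\phi$ to be pure. Let $\{\ket\mu\}$ be an orthonormal basis of $A'B'$. If $K=\sum_sX_s\ot Y_s$, then
\[
\bra\phi K\ket\phi=\sum_{s,\mu}\bra\phi X_s\ket\mu\ot\bra\mu Y_s\ket\phi,
\]
where the first factor acts on $A$ and the second on $B$. For this decomposition, the two sums in the definition of $\|\cdot\|_h$ are $\bra\phi\sum_sX_sX_s^*\ket\phi$ and $\bra\phi\sum_sY_s^*Y_s\ket\phi$. This proves the first claim.

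For the second, run the protocol backwards in the Heisenberg picture. We start from a $\pm1$ observable of one party, which has Haagerup norm at most $1$. Local unital completely positive maps do not increase the norm, by the Kadison--Schwarz inequality. Reversing a message moves a two-dimensional register $Q$ from the receiver's side to the sender's.

Suppose that $Q$ is on Bob's side. Write $Y_s=\sum_{u,v}\ket u\!\bra v\ot Y_s^{uv}$, and regroup the operator as
\[
\sum_{s,u,v}(X_s\ot\ket u\!\bra v)\ot Y_s^{uv}.
\]
The two sums become $2\sum_sX_sX_s^*\ot I$ and $\tr_Q\sum_sY_s^*Y_s$, so the norm grows by a factor of at most $2$. If the message is classical, only the terms with $u=v$ remain. The norm of the first sum is then unchanged, and the factor is at most $\sqrt2$. A register on Alice's side is handled symmetrically. Finally, the first claim accounts for the shared state and the shared randomness.
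\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
In each part we check the hypothesis of Lemma~\ref{lem:reduce}.

\medskip
\noindent\textit{Part 1:} Let $M=\sum_sX_s\ot Y_s$ be Hermitian. We have $\E_jj^{-1/2}\le2/\sqrt{m-1}$. So Lemma~\ref{lem:key}, with the first entry of the minimum, gives
\[
|\tr M(\tilde\omega-\omega^{AB})|\le\frac{8\|M\|_h}{\sqrt{m-1}}.
\]
The operator $\Gamma(M)$ is also Hermitian, and hence $\Gamma(M)=\sum_sX_s^*\ot(Y_s^T)^*$. Apply Lemma~\ref{lem:key} to this decomposition, now with the second entry of the minimum. The two sums that appear are $\sum_sX_sX_s^*$ and $(\sum_sY_s^*Y_s)^T$. So $\Gamma(M)$ obeys the same bound $8\|M\|_h/\sqrt{m-1}$.

Lemma~\ref{lem:reduce} now gives \eqref{eq:main}. Applying \eqref{eq:main} to $M-I/2$ and using Lemma~\ref{lem:protocol} gives \eqref{eq:assisted}.

\medskip
\noindent\textit{Part 2:} We may fix the shared randomness. If Bob's messages are frozen to $y\in\{0,1\}^b$, Alice's actions form a measurement $\{P^y_x\}_x$ whose outcome $x\in\{0,1\}^a$ lists her messages. If Alice's messages are frozen to $x$, let $Q^x_y$ be the effect for Bob sending $y$ and accepting. Then
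\[
M=\sum_yM_y,\qquad M_y=\sum_xP_x^y\ot Q_y^x.
\]
The operator $\Gamma(M)$ comes from a protocol of the same kind, obtained by conjugating Bob's Kraus operators entrywise. So it suffices to treat $M$.

Put $p_y=\tr M_y\omega^{AB}$ and $\tilde p_y=\tr M_y\tilde\omega_j$. Both families are nonnegative and sum to at most $1$; for $\tilde p$ this holds because $\Gamma(\tilde\omega_j)$ is a state. Let $T_y$ be a classical register holding the outcome of $\{P^y_x\}_x$. Apply Lemma~\ref{lem:JWX} with $R=T_y$ and the two-outcome measurement whose first effect is $\sum_x\ket x\!\bra x\ot Q^x_y$. Since $D(r\|r')\ge\sum_i(\sqrt{r_i}-\sqrt{r'_i})^2$ for distributions $r,r'$, we obtain
\[
(\sqrt{p_y}-\sqrt{\tilde p_y})^2\le I(T_y:B|C).
\]
By the chain rule, the right side has average at most $a\ln2/(m-1)$ over $j$. By Cauchy--Schwarz and concavity of the square root,
\[
|\tr M(\tilde\omega-\omega^{AB})|\le\E_j\,2\Big(\sum_y(\sqrt{p_y}-\sqrt{\tilde p_y})^2\Big)^{1/2}\le2\sqrt{\frac{a2^b\ln2}{m-1}}.
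\]
Lemma~\ref{lem:reduce} completes the proof.

\medskip
\noindent\textit{Part 3:} Apply Lemma~\ref{lem:JWX} to $(\cE\ot\id)(\omega)$ with $R=\tilde A$. The chain rule gives $\E_jI(\tilde A:B|C)\le2\ln|\tilde A|/(m-1)$. By Pinsker's inequality,
\[
\|\cM(\cE\ot\id)(\tilde\omega-\omega^{AB})\|_1\le2\sqrt{\frac{\ln|\tilde A|}{m-1}}.
\]
Since $\cM\circ\Gamma$ is also a PPT measurement, Lemma~\ref{lem:reduce} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
Fix the output systems $\tilde B_i$, and put $L=\sum_i\ln|\tilde B_i|$. Call a map \emph{admissible} if it has the form $\cN=\cM\circ\bigotimes_i\cE_i$, as in the theorem. If $\cN$ is admissible, then so is $\cN\circ\Gamma_S$ for every $S$. This is because $Z\mapsto\cE_i(Z^T)^T$ is a channel and PPT measurements are closed under partial transposition. By Lemma~\ref{lem:reduce}, it suffices to show that every admissible $\cN$ satisfies
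\begin{equation}\label{eq:multistep}
\|\cN(\tilde\omega-\omega^{\bB})\|_1\le6\sqrt{\frac L{m-1}}.
\end{equation}

By convexity we may fix the partition $S_1,S_2,S_3$ in \eqref{eq:tilde}. Let $K^S$ be the channel that keeps the systems $B_S$ of the first block of a group and discards everything else. For $g=0,1,2,3$, let $H_g$ be obtained from $\omega$ by applying $F^{S_h}$ to group $h$ for $h\le g$, and $K^{S_h}$ to group $h$ for $h>g$. Then $H_3$ is the operator inside the average in \eqref{eq:tilde}. Also $H_0=\omega^{\bB}$, because the copies of each party can be permuted separately.

We compare $H_{g-1}$ with $H_g$. Put $S=S_g$ and $P=\bigcup_{h<g}S_h$. Write $\cN=\cN'\circ\Gamma_P$, where $\cN'=\cM'\circ\bigotimes_i\cE'_i$ is admissible. Starting from $\omega$, do the following.
\begin{enumerate}
\item Apply the channel $\Gamma_{S_h}\circ F^{S_h}$ to each group $h<g$, and the channel $K^{S_h}$ to each group $h>g$.
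\item Apply $\cE_i'$ to the resulting system $B_i$, for each $i\notin S$.
\end{enumerate}
This produces a state $\xi$ on $R=\bigotimes_{i\notin S}\tilde B_i$ and the blocks $\bB_1,\dots,\bB_m$ of group $g$. It is invariant under permutations of these blocks, and its marginal on them is $\omega^{\bB^m}$. Moreover $\ln|R|\le L$.

The measurement $\cM''=\cM'\circ(\id^R\ot\bigotimes_{i\in S}\cE_i')$ is PPT across $R:B_S$. With $C=\bB_1\cdots\bB_j$, and with $B_S$ taken from $\bB_{j+1}$,
\[
\cN(H_{g-1})=\cM''(\xi^{RB_S}),\qquad\cN(H_g)=\E_j\cM''\big((\id\ot F_j^S)(\xi^{RC})\big).
\]
The map $F^S_j$ is the forging map of $\xi^{B_SC}$. So Lemma~\ref{lem:JWX}, Pinsker's inequality and strong subadditivity give
\begin{align*}
\|\cN(H_g-H_{g-1})\|_1^2&\le\frac2{m-1}\sum_{j=1}^{m-1}I(R:\bB_{j+1}|\bB_1\cdots\bB_j)_\xi\\
&\le\frac{2\,I(R:\bB_1\cdots\bB_m)_\xi}{m-1}\le\frac{4L}{m-1}.
\end{align*}
Adding the three steps proves \eqref{eq:multistep}.
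\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Let $\gamma_1,\dots,\gamma_N$ be pairwise anticommuting Hermitian unitaries, with $N=100k$. They are traceless. Every state $\tau$ satisfies $\sum_x(\tr\tau\gamma_x)^2\le1$, so for uniformly random $x$,
\begin{equation}\label{eq:cliff}
\E_x|\tr\tau\gamma_x|\le\frac1{10\sqrt k}.
\end{equation}
Measuring $\gamma_x^T$ and $\gamma_x$ on the two halves of a maximally entangled state gives equal, uniformly random signs.

\begin{proof}
\noindent\textit{Parts 1 and 2:} Fix $n\le k$. Give each of $k$ Bobs a classical label in $[n]$, using every label at least $\lfloor k/n\rfloor\ge k/(2n)$ times. Let each Bob also share his own maximally entangled state with Alice. Permute the Bobs' systems at random, and let $\rho$ be the resulting $k$-extendible marginal.

In the test, the parties share a uniformly random $x$. Bob reads his label $i$ and measures $\gamma_x$, obtaining a sign $\beta$. Alice measures $\gamma_x^T$ on all $k$ of her registers. For each label $i'$, she lets $\alpha_{i'}$ be the majority of the signs from the registers associated with that label. The test accepts if $\alpha_i=\beta$.

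A sum of $g$ independent uniform signs has expected absolute value at least $\sqrt{g/2}$ \cite{Sza}. So on $\rho$,
\[
\E[\alpha_i\beta]\ge\frac nk\sqrt{\frac k{4n}}=\frac12\sqrt{\frac nk}.
\]
On a product state, condition on Bob's label and use \eqref{eq:cliff} to get $\E[\alpha_i\beta]\le1/(10\sqrt k)$. The test therefore detects $\rho$ with advantage $\frac15\sqrt{n/k}$.

For part 1, take $n=\min\{k,2^{c+2q-1}\}$. Bob sends $(i,\beta)$ using $c$ bits and $q$ superdense-coded qubits, and Alice decides. For part 2, take $n=\min\{k,a2^b\}$, and divide the labels into at most $2^b$ batches of size at most $a$. Bob names the batch that contains his label, and Alice returns her signs for that batch.

\medskip
\noindent\textit{Part 3:} Take $k$ Alices and $k$ Bobs, each holding a classical register with their own index. Put a maximally entangled state between every Alice and every Bob, and symmetrize each side. Given $x$, each tester outputs their index and the $k$ signs obtained by measuring $\gamma_x^T$ (for Alice) or $\gamma_x$ (for Bob).

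Multiply Alice's sign at Bob's index by Bob's sign at Alice's index. This product is always $1$ on $\rho$. On a separable state, its expectation averaged over $x$ is at most $1/10$, by \eqref{eq:cliff}. So some $x$ gives the required distance.

\medskip
\noindent\textit{Part 4:} The antisymmetric state on $\mathbb C^d\ot\mathbb C^d$ is $(d-1)$-extendible. Every separable state has weight at most $1/2$ on the antisymmetric subspace. Let the testers share a maximally entangled state on $A'B'$, and let them measure $AA'$ and $BB'$ in the Bell basis, qubit by qubit. By entanglement swapping, the two outcomes determine the outcome of a Bell measurement on $AB$. Every Bell basis vector is symmetric or antisymmetric, so the referee can accept exactly on the antisymmetric subspace.
\end{proof}

\section{Proofs of Corollaries \ref{cor:games}, \ref{cor:qma} and \ref{cor:sos}}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
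For the lower bounds, let every team member follow the original unentangled strategy.

For the upper bounds, fix an entangled strategy for $\overline G$. Embed the systems of a team as orthogonal summands of one space. Combine the members' strategies into a single strategy, which first determines the summand and then acts as the corresponding member. Permute each team's systems at random. We obtain a strategy for $G$ with the same value, whose state $\rho$ is $k$-extendible (in every party, for part 3). With any separable state in place of $\rho$, this strategy has value at most $\omega_u(G)$.

\medskip
\noindent\textit{Part 1:} Regard the questions and the referee's private register as an auxiliary shared state. Let the player with the short answer send it to the other player, who then acts as referee. This is an assisted protocol with $c$ bits and $q$ qubits, so \eqref{eq:assisted} applies.

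\medskip
\noindent\textit{Part 2:} The transmission of an answer qubit is the map $Z\mapsto\sum_P\tr(PZ)\,P/2$, where $P$ ranges over the four Pauli operators. In a single term, the sender measures $P$ and records a sign. The referee prepares a random eigenvector of $P$ and records its eigenvalue.

Expanding all $n$ transmissions writes the acceptance operator $M$ as a sum of $4^n$ terms, in each of which the referee receives nothing. He can therefore prepare all questions in advance. So each term has the form $\tr_{A'B'}[(X\ot Y)\phi]$ with $\|X\|,\|Y\|\le1$, where the referee's registers are counted as part of $A'$. Lemma~\ref{lem:protocol} gives $\|M\|_h\le4^n$, and \eqref{eq:main} applies.

\medskip
\noindent\textit{Part 3:} For each tuple of questions, apply Theorem~\ref{thm:multi} with the players' measurements as the channels $\cE_i$. The same $\sigma$ serves for every tuple. The winning probability changes by at most half the $\ell_1$ distance.
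\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qma}]
\noindent\textit{Part 1:} The new verifier asks for $k=O(w/\eps^2)$ copies of each proof, which is $kw$ qubits in all. For each proof, independently, he selects one copy at random, and he runs the original test on the selected copies. An honest prover is accepted with the original probability. For any prover, the tested state is $k$-extendible in every party. Soundness then follows from Theorem~\ref{thm:multi} with $\cE_i=\id$.

\medskip
\noindent\textit{Part 2:} A constant-gap $\QMA$ protocol with a $W$-qubit proof can be simulated without a proof in quantum time $2^{O(W)}\poly(n)$ \cite{MW}. By part 1 we may take $W=O(w^2)=o(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sos}]
Take $k=O(\ln(N)/\eps^2)$. The states that are $k$-extendible in every party are described by a semidefinite program on matrices of dimension $N^k$. They include all fully separable states. By Theorem~\ref{thm:multi}, each of them is within $\eps/2$ of a fully separable state under PPT measurements. Optimizing over this set, or testing approximate membership in it, gives the two running times.

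Finally, consider a level-$kl$ pseudo-expectation $\tilde{\E}$ in vector variables $z_1,\dots,z_l$ that satisfies the constraints $\|z_i\|^2=1$. The operator $\tilde{\E}\bigotimes_i(z_iz_i^*)^{\ot k}$ is a symmetric state. So level $kl=O(l^2\ln(n)/\eps^2)$ of the Sum-of-Squares hierarchy is at least as tight as the program above.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item The examples that match \eqref{eq:assisted} have extensions on one side only. If both sides extend to $k$ copies, do assisted protocols need about $2\log_2k$ bits?
\item Suppose that an assisted protocol consists of a single $a$-bit message from Alice to Bob. At constant error, Theorem~\ref{thm:bi} shows that $k=O(2^a)$ suffices. Teleporting half of an antisymmetric state shows that $k=\Omega(2^{a/2})$ is necessary. Which is correct?
\item Does Theorem~\ref{thm:multi} hold in relative entropy, with error $O(\sum_i\ln|\tilde B_i|/k)$? A closely related question is asked in \cite{BR}.
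\item Corollary~\ref{cor:qma} requires both effects of the verifier to be PPT. Requiring only the accepting effect to be separable already gives all of $\QMA(2)$ \cite{HM}. Whether the saving is at most quadratic for $\QMA(2)$ itself, as suggested in \cite{BH}, is not decided by our results.
\end{enumerate}

\end{document}
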